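\documentclass[12pt]{article}
\usepackage[a4paper,text={16.5cm,25.2cm},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[compact,small]{titlesec}
\usepackage{parskip}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\begin{center}
\Large\bf A short proof of the limit theorem\\ for depth based trimmed means
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Cholaquidis, Fraiman, Moreno and Perera (2025) obtained the limit distribution of the multivariate trimmed mean built from a general depth function and a density estimator. We give a short, self-contained proof. A perturbation of the depth changes the trimmed region only in a thin band. Once the depth is rescaled by the width of this band, the difference quotient becomes an integral over a fixed cylinder, and its limit follows from bounded convergence.

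The argument covers any finite number of centres and needs only a $\mathcal{C}^1$ depth. We also make explicit two conditions that the original proof uses tacitly, and we show by examples that the statement is false if either is omitted.
\end{abstract}

\section{Introduction}

A trimmed mean protects a location estimate against outliers by ignoring the most extreme observations. On the real line its asymptotic theory is classical, see \citet{stigler1973}. In $\R^d$ one must first decide which observations are extreme, and a depth function does so by giving each point a degree of centrality. The best known examples are the halfspace depth of \citet{tukey1975} and the simplicial depth of \citet{liu1990}; see \citet{zuoserfling2000} for the general notion.

Limit theorems for means with smooth depth weights are given in \citet{dumbgen1992} and \citet{masse2004}. A sharp cut-off is harder to handle, because the estimated depth then appears inside an indicator. This case is treated in \citet{zuo2006} for the projection depth, through the directional radius of the trimmed region, and in \citet{masse2009} for the halfspace depth. For a general depth, the limit distribution is the main result (Theorem 13) of \citet{cfmp2025}, a paper we refer to as CFMP.

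The central step is to differentiate an integral over $\{D\geq a\}$ with respect to the function $D$. Such derivatives are known to be boundary integrals, see for instance \citet{kim1990}. For general regular level sets, Hadamard differentiability is proved in \citet{cfl2018} by integration on manifolds, and in \citet[Theorem 3.2.1]{feng2024} with Hausdorff measures and the area and coarea formulas. A related theory differentiates set-valued functions by magnifying the distance to a boundary and applying a local Steiner formula, see \citet{khmaladze2007}, \citet{einmahl2011} and \citet{khmaladzeweil2014}.

Our contribution is a proof of the theorem of CFMP in which this step takes one substitution and one application of bounded convergence. We use none of the results just mentioned. Apart from calculus, the only tool is the portmanteau theorem.

\subsection{The trimmed mean and its estimator}

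Let $D(x,g)$ be the depth of $x\in\R^d$ with respect to a function $g$; it is assumed to be Borel in $x$. Let $f$ be a density and $\hat f_n$ a sequence of continuous estimators of $f$. Write $D=D(\cdot,f)$ and fix a level $a>0$. For a Borel set $K$ put
\[
\Pi_K(y,g)=\int_K t\,\ind{y(t)\geq a}\,g(t)\,dt,\qquad \Pi=\Pi_{\R^d}.
\]
The trimmed mean is $\Pi(D,f)$. It is estimated by $\Pi(D_n,\hat f_n)$, where $D_n=D(\cdot,\hat f_n)$. We use the notation
\[
A=\{D\geq a\},\qquad C=\{D=a\},\qquad B_\eta=\{|D-a|\leq\eta\},\qquad \|h\|_K=\sup_K|h|.
\]

\begin{remark}
The coordinates we use (depth and direction) are those of CFMP. The rescaling is the local magnification idea of \citet{khmaladze2007}, applied to the depth instead of the distance, so that no Steiner formula is needed. Together they remove most of the original argument. There, a one-dimensional limit is computed by approximation with step functions (Lemma 8). It is then integrated with the help of a varying dominating function and made uniform by a finite net (Proposition 9), and a second net deals with the density (Proposition 10). Here the domain and the dominating constant are fixed, so the perturbations of the depth and of the density can both vary within a single passage to the limit. Proposition \ref{key} below replaces all three results.
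\end{remark}

\subsection{Road map}

Section \ref{hyp} lists the hypotheses, and Section \ref{levels} gives a change of variables near $C$. Section \ref{cons} contains a short proof of consistency, which is not needed afterwards. The rescaling is carried out in Section \ref{had}. Section \ref{asym} proves the limit theorem and ends with the two examples.

\section{Main hypotheses}\label{hyp}

We keep the labels of CFMP.

\begin{itemize}
\item[\textbf{(H1)}] $D$ is continuous and tends to $0$ at infinity.

\item[\textbf{(H2)}] There are $\delta>0$, centres $\mu_1,\dots,\mu_\ell$ with $D(\mu_i)>a$, and radii $\gamma_i:S^{d-1}\to[\delta,\infty)$ such that each function $\lambda\mapsto D(\mu_i+(\gamma_i(\theta)+\lambda)\theta)$ decreases strictly on $(-\delta,\delta)$ and equals $a$ at $0$. The shells
\[
V_i=\{\mu_i+(\gamma_i(\theta)+\lambda)\theta:\ \theta\in S^{d-1},\ |\lambda|<\delta\}
\]
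are disjoint and open, and they cover $C$.

\item[\textbf{(H3)}] $D$ is $\mathcal{C}^1$ on each $V_i$, and the map
\[
\nu_i(x)=\Bigl(D(x),\frac{x-\mu_i}{\|x-\mu_i\|}\Bigr)\in\R\times S^{d-1}
\]
has an invertible differential at every $x\in V_i$.

\item[\textbf{(H4)}] The density $f$ is continuous on an open set containing $A$ and all the $V_i$.
\end{itemize}

By the strict monotonicity in \textbf{(H2)}, $\nu_i$ is one-to-one on $V_i$. We denote its image by $\Omega_i$ and its inverse by $\tau_i$. Thus $\tau_i(s,\theta)$ is the point of $V_i$ that has depth $s$ and lies in direction $\theta$ from $\mu_i$.

\begin{remark}
In \textbf{(H3)}, CFMP ask for class $\mathcal{C}^p$ with $p>1$. The last sentence of \textbf{(H2)} collects their conventions on the shells. Disjointness is their condition (4). Covering is asserted in their Lemma 4 and assumed in their Theorem 11; it says that no part of $C$ has been left out. Openness is used in their Lemma 3, and it holds whenever $\gamma_i$ is continuous, as it must be if $d\tau_i$ exists.

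For $\ell=1$, the case in which their limit theorem is stated, openness is automatic. Indeed, $x\mapsto(x-\mu_1)/\|x-\mu_1\|$ is then a continuous bijection from the compact set $C$ onto $S^{d-1}$. Its inverse is therefore continuous, and so is $\gamma_1$.
\end{remark}

\section{On the level sets near $a$}\label{levels}

We write $d\theta$ for the surface measure on $S^{d-1}$ (the counting measure if $d=1$).

\begin{lem}\label{coord}
Assume \textbf{(H1)} to \textbf{(H3)}, and let $K$ be a neighbourhood of $C$. For all small $\eta>0$, the band $B_\eta$ is a compact subset of $K\cap\bigcup_iV_i$, the functions $\tau_i$ and $J_i=|\det d\tau_i|$ are defined and continuous on $[a-\eta,a+\eta]\times S^{d-1}$, and
\begin{equation}\label{cov}
\int_{B_\eta}\varphi(t)\,dt=\sum_{i=1}^\ell\int_{S^{d-1}}\int_{a-\eta}^{a+\eta}\varphi(\tau_i(s,\theta))\,J_i(s,\theta)\,ds\,d\theta
\end{equation}
for every bounded Borel function $\varphi$ on $B_\eta$.
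\end{lem}

\begin{proof}
For $\eta<a$ the sets $B_\eta$ are compact by \textbf{(H1)}. They decrease to $C$, so they eventually lie in any given neighbourhood of $C$. By the inverse function theorem, $\Omega_i$ is open and $\tau_i:\Omega_i\to V_i$ is a $\mathcal{C}^1$ diffeomorphism. Since $\Omega_i$ contains the compact set $\{a\}\times S^{d-1}$, it contains $[a-\eta,a+\eta]\times S^{d-1}$ for small $\eta$. The map $\tau_i$ sends this cylinder onto $B_\eta\cap V_i$, and these $\ell$ sets partition $B_\eta$. Hence \eqref{cov} is the change of variables formula.
\end{proof}

\section{Consistency}\label{cons}

In this section $D_n$ may be any estimator of $D$. The following is Theorem 7 of CFMP, with the standing hypothesis \textbf{(H1)} used in place of \textbf{(H2)} and of their moment condition.

\begin{thm}
Assume \textbf{(H1)} and $\int_Cf=0$. Suppose that, almost surely, $\hat f_n\to f$ uniformly on compact sets and $S_n=\|D_n-D\|_{\R^d}\to0$. Then $\Pi(D_n,\hat f_n)\to\Pi(D,f)$ almost surely.
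\end{thm}

\begin{proof}
Once $S_n\leq a/2$, both trimmed regions lie in the compact set $K=\{D\geq a/2\}$, and
\[
\|\Pi(D_n,\hat f_n)-\Pi(D,f)\|\leq\|\hat f_n-f\|_K\int_K\|t\|\,dt+\int_K\|t\|\,\ind{|D(t)-a|\leq S_n}f(t)\,dt .
\]
Both terms tend to $0$, the second by dominated convergence.
\end{proof}

\section{On the Hadamard derivative of the trimmed mean}\label{had}

For $\varepsilon>0$ we split the difference quotient as
\begin{multline}\label{split}
\frac{\Pi_K(D+\varepsilon y,f+\varepsilon h)-\Pi_K(D,f)}{\varepsilon}\\
=\int_Kt\,\frac{\ind{D(t)+\varepsilon y(t)\geq a}-\ind{D(t)\geq a}}{\varepsilon}\,(f+\varepsilon h)(t)\,dt+\int_{K\cap A}t\,h(t)\,dt.
\end{multline}
The perturbed density is kept in the first term, so the second is already linear. The limit of the first term will be
\[
\Delta(y)=\sum_{i=1}^\ell\int_{S^{d-1}}\tau_i(a,\theta)\,f(\tau_i(a,\theta))\,y(\tau_i(a,\theta))\,J_i(a,\theta)\,d\theta .
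\]

\begin{prop}\label{key}
Assume \textbf{(H1)} to \textbf{(H4)}, and let $K$ be a bounded Borel neighbourhood of $C$. Let $\varepsilon_k\to0^+$, and let $y_k$, $f_k$ be Borel functions such that $y_k\to y$ and $f_k\to f$ uniformly on $K$. If $y$ is bounded on $K$ and continuous at every point of $C$, then
\begin{equation}\label{lim}
\int_Kt\,\frac{\ind{D(t)+\varepsilon_ky_k(t)\geq a}-\ind{D(t)\geq a}}{\varepsilon_k}\,f_k(t)\,dt\longrightarrow\Delta(y).
\end{equation}
\end{prop}

\begin{proof}
Fix $M>\|y\|_K$. For large $k$ we have $\|y_k\|_K<M$, so the two indicators agree on $K\setminus B_{M\varepsilon_k}$. Apply \eqref{cov} with $\eta=M\varepsilon_k$ and substitute $s=a+\varepsilon_ku$. The point $t_k=\tau_i(a+\varepsilon_ku,\theta)$ has depth $a+\varepsilon_ku$, so the left side of \eqref{lim} equals
\[
\sum_{i=1}^\ell\int_{S^{d-1}}\int_{-M}^{M}t_k\,f_k(t_k)\,J_i(a+\varepsilon_ku,\theta)\,\bigl(\ind{u\geq-y_k(t_k)}-\ind{u\geq0}\bigr)\,du\,d\theta .
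\]
By Lemma \ref{coord}, \textbf{(H4)} and the uniform convergence of $f_k$, the integrand is bounded by a constant for all large $k$. For fixed $(i,\theta,u)$ we have $t_k\to x=\tau_i(a,\theta)\in C$, and therefore $f_k(t_k)\to f(x)$ and $y_k(t_k)\to y(x)$. Except at the single value $u=-y(x)$, the integrand thus tends to
\[
x\,f(x)\,J_i(a,\theta)\,\bigl(\ind{u\geq-y(x)}-\ind{u\geq0}\bigr).
\]
The last factor has integral $y(x)$ over $[-M,M]$. Bounded convergence gives \eqref{lim}.
\end{proof}

\begin{thm}\label{hadamard}
Assume \textbf{(H1)} to \textbf{(H4)}. Let $K$ be a bounded Borel neighbourhood of $C$, or let $K=\R^d$. If $\varepsilon_k\to0^+$ and the bounded Borel functions $y_k$, $h_k$ converge uniformly to $y$, $h$, with $y$ continuous at every point of $C$, then
\[
\frac{\Pi_K(D+\varepsilon_ky_k,f+\varepsilon_kh_k)-\Pi_K(D,f)}{\varepsilon_k}\longrightarrow\Delta(y)+\int_{K\cap A}t\,h(t)\,dt .
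\]
That is, $\Pi_K$ is Hadamard differentiable at $(D,f)$, tangentially to such pairs $(y,h)$.
\end{thm}

\begin{proof}
For bounded $K$, use \eqref{split} and Proposition \ref{key} with $f_k=f+\varepsilon_kh_k$. The set $\R^d$ may be replaced by $\{D\geq a/2\}$ as soon as $\varepsilon_k\|y_k\|_{\R^d}\leq a/2$. The limit is a bounded linear function of $(y,h)$.
\end{proof}

\begin{remark}
The same proofs apply with strict inequalities in the indicators, since $C$ has measure zero by \eqref{cov}. Taking $K=\{a_1\leq D<a_2\}$ with $0<a_1<a<a_2$ gives Theorem 11 of CFMP. The volume term, printed there inside the sum over $i$, should be counted once and taken over $K\cap A$.
\end{remark}

\section{Asymptotic distribution}\label{asym}

Let $\F$ be a vector space of locally integrable Borel functions that contains $f$ and the $\hat f_n$, and on which $D(x,\cdot)$ is defined. Give $\F$ any topology, defined by one seminorm or by countably many, for which $h\mapsto\int_At\,h(t)\,dt$ is continuous. In CFMP, $\F$ consists of the bounded continuous functions. Uniform convergence on $\R^d$, on compact sets, or on $A$ alone are then all admissible choices.

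Such a topology comes from a semimetric. We use the portmanteau theorem in the following form, see \citet[Lemma 18.9]{vdv1998}: $Z_n$ converges weakly to a Borel random element $Z$ if and only if $\limsup_n\Prob(Z_n\in E)\leq\Prob(Z\in E)$ for every closed set $E$. It passes from metrics to semimetrics by identifying points at distance zero. Probabilities are outer probabilities where necessary, and $\overset{\mathcal L}{\longrightarrow}$ denotes weak convergence.

\begin{thm}\label{main}
Assume \textbf{(H1)} to \textbf{(H4)}, let $a_n\to\infty$, and suppose that
\begin{itemize}
\item[(i)] for $g$ in a neighbourhood of $f$, the derivative $\partial_gD(x,g)[h]=\frac{d}{ds}D(x,g+sh)\big|_{s=0}$ exists for all $x\in\R^d$ and $h\in\F$, and is continuous in $(x,g,h)$;
\item[(ii)] $\|\hat f_n-f\|_K\to0$ in probability for every compact set $K$;
\item[(iii)] $b_n=\sqrt{a_n}\,(\hat f_n-f)$ converges weakly in $\F$ to a random element $b$.
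\end{itemize}
Then, for every compact neighbourhood $K$ of $A$,
\begin{equation}\label{local}
\sqrt{a_n}\,\bigl(\Pi_K(D_n,\hat f_n)-\Pi(D,f)\bigr)\overset{\mathcal L}{\longrightarrow}L(b),
\end{equation}
where
\[
L(b)=\sum_{i=1}^\ell\int_{S^{d-1}}\tau_i(a,\theta)\,f(\tau_i(a,\theta))\,\partial_gD(\tau_i(a,\theta),f)[b]\,J_i(a,\theta)\,d\theta+\int_At\,b(t)\,dt .
\]
If the estimated regions do not escape to infinity, in the sense that
\begin{equation}\label{stay}
\Prob\bigl(\{D_n\geq a\}\subset K\bigr)\to1\quad\text{for some compact set }K,
\end{equation}
then
\begin{equation}\label{global}
\sqrt{a_n}\,\bigl(\Pi(D_n,\hat f_n)-\Pi(D,f)\bigr)\overset{\mathcal L}{\longrightarrow}L(b).
\end{equation}
\end{thm}

\begin{remark}\label{compare}
For $\ell=1$, \eqref{global} is the conclusion of Theorem 13 of CFMP, where $\partial_gD(x,f)[b]$ is written $\frac{\partial D}{\partial g}(x,f)b(x)$. Assumption (i) retains only the existence and continuity of their partial derivative. On a normed space, continuity of $(x,g)\mapsto\partial_gD(x,g)$ in operator norm implies the continuity in (i). On a Banach space, continuity in $(x,g)$ for each fixed $h$ is enough for a Hadamard derivative, by the uniform boundedness principle. In (ii) they ask for almost sure convergence.

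Two conditions are explicit here that are absent from their statement, although their proof uses both.
\begin{enumerate}
\item Assumptions (i) and (iii) refer to the same topology. CFMP state (iii) on $A$, but they discard a remainder $\sqrt{a_n}\,o(\|\hat f_n-f\|_\infty)$ in the norm of (i). Theorem \ref{main} allows (iii) on $A$ alone whenever (i) holds for $\|\cdot\|_A$.
\item Condition \eqref{stay} is needed for \eqref{global}. CFMP reduce to a bounded domain through their Remark 12, which requires $\|D_n-D\|_{\R^d}$ to be small, as in their consistency hypothesis \textbf{(H'4)}. This implies \eqref{stay} with $K=\{D\geq a/2\}$.
\end{enumerate}
Section \ref{examples} shows that \eqref{global} can fail if either condition is dropped.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $K$. For $\varepsilon>0$ and $h\in\F$, set
\[
Q(\varepsilon,h)=\frac{\Pi_K\bigl(D(\cdot,f+\varepsilon h),f+\varepsilon h\bigr)-\Pi_K(D,f)}{\varepsilon}.
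\]
Since $A\subset K$, the left side of \eqref{local} is $R_n=Q(a_n^{-1/2},b_n)$. We first show that
\begin{equation}\label{det}
\varepsilon_k\to0^+,\quad h_k\to h\ \text{in }\F,\quad\varepsilon_k\|h_k\|_K\to0\qquad\Longrightarrow\qquad Q(\varepsilon_k,h_k)\to L(h).
\end{equation}
For large $k$, the segment from $f$ to $f_k=f+\varepsilon_kh_k$ lies in the neighbourhood in (i). The mean value theorem gives $s_k(x)\in(0,\varepsilon_k)$ such that
\begin{equation}\label{mvt}
y_k(x):=\frac{D(x,f_k)-D(x,f)}{\varepsilon_k}=\partial_gD\bigl(x,f+s_k(x)h_k\bigr)[h_k].
\end{equation}
By (i) and the compactness of $K$, the functions $\partial_gD(\cdot,g)[h']$ tend uniformly on $K$ to the continuous function $y=\partial_gD(\cdot,f)[h]$ as $(g,h')\to(f,h)$. Hence $L$ is continuous, and $y_k\to y$ uniformly on $K$. Now \eqref{split} and Proposition \ref{key} give \eqref{det}.

To pass to weak convergence we follow the usual proof of the extended continuous mapping theorem, see \citet[Theorem 18.11]{vdv1998}. Let $F\subset\R^d$ be closed, and let $E_k$ be the closure in $\F$ of
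\[
\bigl\{h:\ Q(\varepsilon,h)\in F\text{ for some }\varepsilon>0\text{ with }\varepsilon(1+\|h\|_K)\leq1/k\bigr\}.
\]
The sets $E_k$ decrease. A point of $\bigcap_kE_k$ is the limit of a sequence whose $k$th term lies in the $k$th displayed set, so $\bigcap_kE_k\subset L^{-1}(F)$ by \eqref{det}. By (ii), $a_n^{-1/2}(1+\|b_n\|_K)\to0$ in probability. Together with (iii) this gives, for every $k$,
\[
\limsup_n\Prob(R_n\in F)\leq\limsup_n\Prob(b_n\in E_k)\leq\Prob(b\in E_k).
\]
Letting $k\to\infty$ we get $\limsup_n\Prob(R_n\in F)\leq\Prob(L(b)\in F)$, which is \eqref{local}.

Finally, the set $K$ in \eqref{stay} may be enlarged to a compact neighbourhood of $A$. Then $\Pi(D_n,\hat f_n)=\Pi_K(D_n,\hat f_n)$ with probability tending to one, and \eqref{global} follows.
\end{proof}

\begin{remark}
Condition \eqref{stay} follows from the other assumptions when the regions $\{D_n\geq a\}$ are connected. This includes the convex regions of the halfspace and projection depths. To see it, let $K$ be a closed ball with $A$ in its interior. By (iii), $\hat f_n\to f$ in $\F$ in probability. Formula \eqref{mvt}, with $\varepsilon_k=1$ and $h_k\to0$, shows that $\|D(\cdot,g)-D\|_K\to0$ as $g\to f$. So, with probability tending to one, $\{D_n\geq a\}$ contains $\mu_1$ and misses $\partial K$. Being connected, it then lies in $K$.
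\end{remark}

\subsection{Two examples}\label{examples}

We show that both conditions in Remark \ref{compare} are needed. Take $d=1$, $f(t)=1/(\pi(1+t^2))$ and $a=f(1)$, and let $\F$ be the space of bounded continuous functions. Choose a continuous $\psi$ supported in $[2,4]$, with $\psi(3)=1$ and $\int\psi=0$. Set
\[
\hat f_n=f+\psi/n,\qquad c(g)=g(3)-f(3).
\]
Then $\hat f_n$ is a density for large $n$, it converges uniformly to $f$, and $c(\hat f_n)=1/n$.

In both examples $D(x,g)$ is a smooth function of $(x,c(g))$, so it is continuously Fr\'echet differentiable for the supremum norm. Also $D(\cdot,f)=f$ and $\partial_gD(\cdot,f)=0$. Thus \textbf{(H1)} to \textbf{(H4)} hold with $\ell=1$, $\mu_1=0$, $\gamma_1=1$ and $\delta=1/2$, and we have $A=[-1,1]$ and $\Pi(D,f)=0$. Since $\hat f_n=f$ on $A$, the process $b_n$ vanishes on $A$ whatever the rate, and the limit predicted by \eqref{global} is $0$.

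\emph{Different topologies in (i) and (iii).} Let $D(x,g)=f(x-c(g)^2)$ and $a_n=n^6$. Then $\{D_n\geq a\}=[-1+n^{-2},1+n^{-2}]$, so \eqref{stay} holds. Assumption (i) holds for the supremum over $\R$, and (iii) holds for the supremum over $A$. However,
\[
\sqrt{a_n}\,\Pi(D_n,\hat f_n)=n^3\int_{1-n^{-2}}^{1+n^{-2}}t\,f(t)\,dt\sim2an\to\infty .
\]

\emph{Regions that escape to infinity.} Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[2,3]$ and to $0$ outside $[1,4]$. Let $D(x,g)=f(x)+\chi(c(g)x)$ and $a_n=n^2$. Now $b_n=\psi$ for every $n$, so (i) and (iii) both hold for the supremum over $\R$. For $n>4$, the region $\{D_n\geq a\}$ is the union of $A$ and a subset of $[n,4n]$ containing $[2n,3n]$. Therefore
\[
\Pi(D_n,\hat f_n)\geq\int_{2n}^{3n}t\,f(t)\,dt\longrightarrow\frac1\pi\log\frac32>0,
\]
and \eqref{global} fails again.

\end{document}
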